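\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\walksat}{\texttt{WalkSAT}}
\newcommand{\brk}{\operatorname{break}}
\newcommand{\mk}{\operatorname{make}}
\newcommand{\exc}{\operatorname{ex}}

\begin{document}

\title{Exponential Lower Bounds for DPLL and WalkSAT\\ on Deceptive Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-hidden formulas of Jia, Moore and Strain are random satisfiable $k$-SAT formulas whose literals point away from the hidden assignment when $q$ is below a value $q^*$. Their experiments suggested that these formulas are exponentially hard for DPLL and \walksat\ above the density $r_c(q)$ at which the solutions far from the hidden assignment vanish. We prove this for every $k\ge3$, every sufficiently small $q$, and every constant density $r>r_c(q)$. For any other $q<q^*$ we prove it at all large constant densities. The DPLL algorithms covered are those that split at random and those that follow the majority, the latter with any variable order, clause learning and restarts. For random splitting on 3-SAT, it is enough that $q\le q^*$, $r>r_c(q)$ and $r\ge5.5$.

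We also find the exact exponent of the running time of \walksat, with restarts and positive noise at most $1/2$, in the limit of large density. It is positive if and only if $q<q^*$. Finally, we show that $r_c(q)=\Theta(q^{2-k})$ as $q\to0$, so the known upper bound is too large by at least a logarithmic factor.
\end{abstract}

\section{Introduction}

A benchmark for an incomplete SAT solver has to be satisfiable, and it is of little use unless it is also hard. Satisfiability is easy to arrange: fix an assignment $A$ of $n$ variables and draw $rn$ random clauses that $A$ satisfies. Hardness is more delicate, because the signs of the literals then give $A$ away.

Several generators remove this bias \citep{Barthel,AJM}. Using a weighting of \citet{AP}, \citet{JMS} went further and reversed it. Their \emph{$q$-hidden} formulas give weight $q^t$ to a clause in which $A$ satisfies $t\ge1$ literals. Let $q^*$ be the positive root of $(1-q)(1+q)^{k-1}=1$, so that $q^*=0.618\ldots$ for $k=3$. At $q=q^*$ the formula is \emph{balanced}. For $q<q^*$ it is \emph{deceptive}: most of its literals disagree with $A$.

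Call a solution \emph{alternate} if it agrees with $A$ on at most half of the variables. Let $r_c(q)$ be the infimum of the densities at which, with high probability (w.h.p.), there is no alternate solution. Jia, Moore and Strain bounded $r_c(q)$ from above by a first moment calculation. They also showed that the Unit Clause heuristic, which never backtracks, fails on balanced 3-SAT formulas for $r>8/3$. Their evidence for exponential running times was experimental, and they asked for a proof that simple DPLL algorithms need exponential time when $r>r_c(q)$.

We know of no earlier exponential lower bound for DPLL or \walksat\ on deceptive formulas. The closest results concern other distributions. For DPLL, \citet{ABM} treat uniformly random formulas, and \citet{AHI} treat specially constructed satisfiable ones. For the pure random walk, which makes no greedy flips, \citet{AB} treat the case $q=1$ of 3-SAT at large density, and \citet{CHH} treat uniformly random formulas with large $k$. \citet{BS} analyze hill climbing for $q=1$. Reweighted formulas have been studied by the cavity method \citep{KMZ}, and \citet{SB} observe numerically how they trap \walksat. The statistical query bounds of \citet{FPV} give no superpolynomial running time here, since single literals or pairs of literals are already biased. Indeed, some restriction on the algorithm is necessary: a spectral method solves $q$-hidden 3-SAT in polynomial time at large constant density \citep{Flaxman}.

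In this paper we prove four results, for fixed $k\ge3$ and constant $r$.
\begin{enumerate}
\item Let $S$ be the DPLL algorithm with random splitting, whose first branch is the Unit Clause heuristic. For $k=3$ and $q\le q^*$, it takes exponential time w.h.p.\ whenever $r>r_c(q)$ and $r\ge5.5$. For larger $k$, a constant depending only on $k$ replaces $5.5$ (Theorem~\ref{thm:S}).
\item For $q<q^*$ and large $r$, a resolution-based solver whose decisions follow the majority takes exponential time, however it chooses variables, learns clauses and restarts (Theorem~\ref{thm:maj}).
\item For $q<q^*$, \walksat\ with noise in $(0,1/2]$ and the best restart schedule takes time $\exp((\gamma(q)+o_r(1))n)$, where $o_r(1)\to0$ as $r\to\infty$ and
\[
\gamma(q)=\ln2-h\!\left(\frac{q}{q-1+(1-q)^{-1/(k-1)}}\right)>0 .
\]
Here $h$ is the binary entropy in nats. The lower bound holds for every noise level. For $q\ge q^*$ the limiting exponent is zero (Theorem~\ref{thm:walk}).
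\item For $q\le q^*$ we have $q^{2-k}/e\le r_c(q)\le4^kq^{2-k}$. For $k=3$ and small $q$ we have $0.46<q\,r_c(q)<1.27$ (Theorem~\ref{thm:rc}).
\end{enumerate}
Apart from the condition $r>r_c(q)$, the densities required in the first three results stay bounded as $q\to0$, while $r_c(q)$ diverges. So for small $q$ the lower bounds hold at \emph{every} density above $r_c(q)$ (Corollary~\ref{cor}). In particular, we answer the question of Jia, Moore and Strain for $S$ on 3-SAT completely when $q\le0.09$. For larger $q$ we leave open only the window $r_c(q)<r<5.5$, when it is nonempty.

\section{The density of solutions}

Throughout, $0<q\le1$, and by symmetry $A$ is the all-true assignment. The formula $F$ has $m=\lceil rn\rceil$ independent clauses. Each lies on a uniformly random ordered $k$-tuple of distinct variables. It has $t$ positive literals, in uniformly random positions, with probability
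\[
p_t=\binom kt\frac{q^t}{Z}\quad(1\le t\le k),\qquad Z=(1+q)^k-1 .
\]
Note that $kq\le Z\le2^kq$. The $p_t$ extend continuously to $q=0$, where $p_1=1$.

The \emph{overlap} $\alpha$ of an assignment is its fraction of true variables, and we always write $\beta=1-\alpha$. Such an assignment violates a random clause with probability $v(\alpha)+O(1/n)$, where
\[
v=\sum_tp_t\beta^t\alpha^{k-t}=\frac{(\alpha+q\beta)^k-\alpha^k}{Z}.
\]
As in \citet{JMS}, the expected number of solutions with overlap $\alpha$ is therefore $O(f(\alpha)^n)$, where $f=e^{h(\alpha)}(1-v)^r$. The term $t=1$ shows that
\begin{equation}\label{eq:vlow}
v\ge4^{-k}\beta\qquad\text{for }\alpha\ge1/2 .
\end{equation}

\begin{lemma}\label{lem:close}
W.h.p.\ every solution with overlap at least $1/2$ has at most $\exp(2-4^{-k}r)\,n$ false variables.
\end{lemma}

\begin{proof}
For $\exp(2-4^{-k}r)\le\beta\le1/2$ we have $\ln f\le\beta(1-\ln\beta-4^{-k}r)\le-\beta$.
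\end{proof}

Given an assignment, let $\brk(x)$ be the number of clauses in which $x$ supplies the only true literal. Let $\mk(x)$ be the number of violated clauses containing $x$. Put
\[
b_1=\sum_tt\,p_t\beta^{t-1}\alpha^{k-t},\qquad
b_0=\sum_t(k-t)\,p_t\beta^t\alpha^{k-t-1}.
\]
As $n\to\infty$, a true variable has expected break count $rb_1$ and expected make count $rb_0$. For a false variable the two are exchanged. We have
\begin{equation}\label{eq:b}
\alpha b_0+\beta b_1=kv,\qquad \alpha b_0\le(k-1)v,\qquad
b_0-b_1=v'(\alpha)=\frac kZ\left((1-q)(\alpha+q\beta)^{k-1}-\alpha^{k-1}\right).
\end{equation}
Thus $v$ increases up to the overlap
\[
\hat\alpha(q)=\frac{q}{q-1+(1-q)^{-1/(k-1)}}
\]
and decreases after it. The function $(1-q)^{-1/(k-1)}-1$ is strictly convex and vanishes at $0$. Hence $\hat\alpha$ is strictly decreasing, and it extends continuously to $\hat\alpha(0)=1-1/k$ and $\hat\alpha(1)=0$. Also $\hat\alpha(q^*)=1/2$. In a deceptive formula, then, a ridge of violated clauses separates a random assignment from $A$.

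Next we show that a few wrong values exclude all the solutions on the same side of $1/2$ as $A$. This is a form of freezing \citep{AR}. We prove it by counting locally maximal solutions, a technique of \citet{DB} and \citet{KKKS}.

\begin{lemma}\label{lem:frozen}
There is a constant $r_1(k)$ for which the following holds. Suppose that $r\ge r_1(k)$, or that $k=3$, $q\le q^*$ and $r\ge5.5$. Fix a set $Y$ of $\ell\ge1$ variables. The probability that some solution with overlap at least $1/2$ makes all of $Y$ false is at most $Ce^{-\ell/50}$, where $C$ does not depend on $n$ or $\ell$.
\end{lemma}

\begin{proof}
Deleting clauses preserves the event. So, at the cost of a constant factor, we may let the number of clauses be Poisson with mean $rn$.

Among the solutions in question, take one with the fewest false variables, say $j=\beta n$ of them. Then $\ell\le j\le n/2$, and every false variable outside $Y$ has a positive break count.

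For a fixed assignment, the number of violated clauses and the break counts are independent Poisson variables, since they count disjoint classes of clauses. Put
\[
\lambda=rv/\beta,\qquad P=1-e^{-(k-1)\beta\lambda/\alpha}.
\]
The assignment is a solution with probability $O(e^{-j\lambda})$. By \eqref{eq:b}, each false variable has a positive break count with probability at most $(1+O(1/n))P$. In both cases below $\lambda\ge1$, so $P\ge1-e^{-2\beta}\ge\beta$. Since $\binom{n-\ell}{j-\ell}\le\binom nj\beta^\ell$, the probability we want is at most
\[
O(1)\sum_{j=\ell}^{\lfloor n/2\rfloor}\binom nj\beta^\ell e^{-j\lambda}P^{j-\ell}
\le O(1)\sum_{j=\ell}^{\lfloor n/2\rfloor}e^{j\Lambda(j/n)},
\qquad \Lambda(\beta)=\frac{h(\beta)}\beta-\lambda+\ln P .
\]
It remains to show that $\Lambda\le-1/50$ on $(0,1/2]$.

For any $k$ we have $\Lambda\le1+\ln(2(k-1)\lambda)-\lambda$, and $\lambda\ge4^{-k}r$ by \eqref{eq:vlow}. This suffices if $r_1(k)$ is large.

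For $k=3$, expanding both sides verifies that
\begin{equation}\label{eq:ident}
v-\frac{\alpha\beta}2=\frac{\beta(\alpha-\beta)\left((3-3q-q^2)\alpha-2q^2\beta\right)}{2(3+3q+q^2)} .
\end{equation}
If $q\le q^*$ then $3-3q-q^2\ge2q^2$, so the right side is nonnegative for $\alpha\ge\beta$. For $r\ge5.5$ this gives $\lambda\ge2.75\alpha>1$. Since $\partial\Lambda/\partial\lambda\le-1+1/\lambda$, we may replace $\lambda$ by $2.75\alpha$, and $P$ becomes $1-e^{-2w}$ with $w=2.75\beta$. Now use
\[
1-e^{-2w}=2e^{-w}\sinh w\le2w\,e^{-w+w^2/6},\qquad
\frac{h(\beta)}\beta\le-\ln\beta+1-\frac\beta2-\frac{\beta^2}6 .
\]
We obtain
\[
\Lambda\le1+\ln5.5-2.75-\frac\beta2+\frac{35}{32}\beta^2 .
\]
The right side is convex in $\beta$. It is below $-0.045$ at $\beta=0$ and below $-0.021$ at $\beta=1/2$.
\end{proof}

\section{DPLL algorithms}

In this section we prove lower bounds for two kinds of splitting rule. The algorithm $S$ propagates unit clauses as long as there are any. Otherwise it splits on a uniformly random unset variable, and a fair coin decides which value to try first.

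\begin{theorem}\label{thm:S}
Let $r>r_c(q)$. Suppose that $k=3$, $q\le q^*$ and $r\ge5.5$, or that $r\ge r_1(k)$. Then there is $c>0$ such that w.h.p.\ $S$ takes at least $e^{cn}$ steps on $F$.
\end{theorem}

The second bound uses deception. A \emph{trail} of a solution is an ordering of its $n$ true literals. A literal of the trail is \emph{$T$-forced} if some clause made of it and negations of earlier literals can be derived from $F$ in at most $T$ resolution and weakening steps. It is a \emph{majority literal} if it occurs at least as often as its negation, either in $F$ or in the clauses of $F$ that the earlier literals do not satisfy.

\begin{theorem}\label{thm:maj}
For each $q_1<q^*$ there is $r_2(k,q_1)$ with the following property. If $q\le q_1$ and $r\ge r_2$, then for some $c>0$, w.h.p.\ every trail of every solution with overlap at least $1/2$ contains at least $cn$ literals that are neither $e^{cn}$-forced nor majority literals.
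\end{theorem}

By a \emph{majority solver} we mean a DPLL or clause-learning solver that derives clauses by resolution and whose decisions are always majority literals. It may choose its variables and its restarts in any way. Suppose it finds a solution after $T$ steps, counting those of its derivations. Each literal on its final trail that was propagated, or set after the opposite branch was refuted, is $T$-forced. Decisions, pure literals, and variables left over at the end all give majority literals. So if also $r>r_c(q)$, Theorem~\ref{thm:maj} shows that every majority solver takes exponential time. This remains true if an oracle supplies $o(n)$ of its decisions. Rules that choose values from counts in learned clauses are not covered.

\subsection{Long refutations}

Both proofs use the fact that sparse formulas have no short refutations, which goes back to \citet{CS}. For a set $W$ of variables, let
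\[
\exc(W)=\sum_{C\in F}\max(|C\cap W|-1,0),
\]
where we identify a clause with its set of variables.

\begin{lemma}\label{lem:sparse}
Let $r\ge1$ and $\delta=c_kr^{-7}$, where $c_k>0$ is a small enough constant. W.h.p.\ $\exc(W)\le\frac76|W|$ for all $W$ with $|W|\le\delta n$.
\end{lemma}

\begin{proof}
Let $|W|=w=un$ with $u\le\delta$, and put $z=1/(ru)\ge1$. Then
\[
\mathbf E\,z^{\exc(W)}\le\Bigl(1+\sum_{j\ge2}\tbinom kju^jz^{j-1}\Bigr)^m\le(1+2^ku/r)^m\le e^{2^{k+1}w}.
\]
Apply Markov's inequality and sum over the at most $(e/u)^w$ sets of size $w$. The probability that one of them fails is at most
\[
\left(e^{2^{k+1}+1}r^{7/6}u^{1/6}\right)^w\le\left(\tfrac12(u/\delta)^{1/6}\right)^w .
\]
The sum of these bounds over $1\le w\le\delta n$ is $o(1)$.
\end{proof}

For the rest of this section assume that $F$ has this property, and let $s=\lfloor\delta n/k\rfloor$. Write $V(G)$ for the variables of a set $G$ of clauses. Since $\exc(V(G))\ge(k-1)|G|$,
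\begin{equation}\label{eq:expand}
|V(G)|\ge\tfrac67(k-1)|G|\ge\tfrac{12}7|G|\qquad\text{whenever }|G|\le s .
\end{equation}

We use the following theorem of \citet{BW}. Suppose a formula has at most $n$ variables and clauses of length at most $k$, and each of its resolution refutations contains a clause of length at least $w>k$. Then each refutation has length $\exp(\Omega((w-k)^2/n))$.

\begin{lemma}\label{lem:long}
There is $c'=c'(k,r)>0$ such that the following holds for large $n$. Let $\rho$ assign at most $s/10$ variables, and suppose that any $s$ clauses of $F$ are satisfied by some extension of $\rho$. Then the restricted formula $F|_\rho$ has no refutation of length at most $e^{c'n}$.
\end{lemma}

\begin{proof}
For a clause $C$ in a refutation, let $\mu(C)$ be the least number of clauses of $F$ whose restrictions imply $C$. Then $\mu\le1$ on initial clauses, $\mu$ is subadditive under resolution, and $\mu>s$ on the empty clause. So some $C$ has $s/2<\mu(C)\le s$. Let $G$ be a set of clauses attaining $\mu(C)$.

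By \eqref{eq:expand}, at least $2|V(G)|-k|G|\ge\frac37|G|$ variables occur in exactly one clause of $G$. Let $x$ be such a variable, not assigned by $\rho$, and let $D$ be its clause. By minimality, some extension of $\rho$ satisfies $G\setminus\{D\}$ and falsifies $C$, and hence falsifies $D$. Flipping $x$ satisfies all of $G$, and hence $C$. So $x$ occurs in $C$.

Thus $C$ has length at least $3s/14-s/10>s/10$, and the theorem of Ben-Sasson and Wigderson applies.
\end{proof}

\subsection{Random splitting}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
Fix a large constant $L$. Independently of $F$, draw a sequence of $L$ distinct random variables with random values. Let $W$ be the set of these variables and $\rho$ the partial assignment.

The expected number of paths of at most $2L$ clauses joining two given variables is $O(1/n)$. So w.h.p.\ no connected set of fewer than $2L$ clauses contains two variables of $W$. In that case setting these variables creates no unit clause, and we may take them to be the first $L$ decisions of $S$.

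Except with probability $e^{-\Omega(L)}$, at least $L/3$ of the values are false. By Lemma~\ref{lem:frozen} and the assumption $r>r_c(q)$, the formula $F|_\rho$ is then unsatisfiable, except with probability $Ce^{-L/150}+o(1)$.

We claim that $|V(G)\setminus W|\ge|G|$ whenever $|G|\le s$. It is enough to consider connected nonempty $G$. If $|G|\ge2L$, the claim follows from \eqref{eq:expand}. If $|G|<2L$, then $|V(G)|\ge|G|+1$ by \eqref{eq:expand}, and $V(G)$ contains at most one variable of $W$.

By Hall's theorem, any $s$ clauses can be matched to distinct unassigned variables, and so can be satisfied together. Thus Lemma~\ref{lem:long} applies. Before $S$ can undo any of its first $L$ decisions it must refute $F|_\rho$, and its search tree yields a resolution refutation of proportional length. So $S$ takes $\Omega(e^{c'n})$ steps. Since $c'$ does not depend on $L$, we can make the failure probability arbitrarily small by increasing $L$.
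\end{proof}

\subsection{Majority splitting}

Here the solver chooses its own variables, so they need not be far apart. We handle this with a closure operation, in the spirit of \citet{AHI}. Call a set $W$ of variables \emph{closed} if
\begin{enumerate}
\item[(i)] each variable outside $W$ lies in at most one clause that meets $W$, and
\item[(ii)] $|V(G)\setminus W|>|G|$ for each nonempty set $G$ of at most $s$ clauses, none of which lies inside $W$.
\end{enumerate}
The empty set is closed by \eqref{eq:expand}. To \emph{close} a set, we repeatedly add a variable violating (i), or all of $V(G)$ for a set $G$ violating (ii).

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
Let $B$ be the set of variables whose number of positive occurrences is at least their number of negative occurrences minus one. We first show that $B$ is small.

A literal is positive with probability $\theta=q(1+q)^{k-1}/Z\ge1/k$. The condition $\theta<1/2$ is equivalent to $q<q^*$, and $\theta$ is bounded away from $1/2$ for $q\le q_1$. Apply Markov's inequality to $z^\Delta$, where $z=\sqrt{(1-\theta)/\theta}$ and $\Delta$ is the number of positive minus negative occurrences of $x$. This gives
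\[
\Pr[x\in B]\le\sqrt k\,\exp\left(-kr\bigl(1-2\sqrt{\theta(1-\theta)}\bigr)\right).
\]
Changing one clause changes $|B|$ by at most $2k$. So for large $r$, w.h.p.\ $|B|\le e^{-\Omega(r)}n$, uniformly in $q\le q_1$.

Now fix a trail of a solution $\sigma$ with overlap at least $1/2$. Start with $W=\emptyset$ and read the trail in order. Whenever the current variable is outside $W$, call it a \emph{seed}, add it to $W$, and close $W$. Thus when we reach a seed, $W$ is closed and contains all the earlier variables.

\emph{There are many seeds.} Let $\Psi(W)$ be $\exc(W)$ plus the number of clauses inside $W$. By Lemma~\ref{lem:sparse},
\[
\Psi(W)\le\tfrac32\exc(W)\le\tfrac74|W|\qquad\text{if }|W|\le\delta n .
\]
Adding a variable that violates (i) raises $\Psi$ by at least $2$. Adding $V(G)$ for a set $G$ that violates (ii) adds at most $|G|$ variables and raises $\Psi$ by at least $2|G|$. So after $d$ seeds we always have $\Psi(W)\ge2(|W|-d)$. This gives $|W|\le8d$ as long as $|W|\le\delta n$.

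Let $d_0=\lfloor s/100\rfloor$. Each step adds at most $s$ variables, and $8d_0+s\le\delta n$. By induction, $|W|\le8d$ for as long as $d\le d_0$. Since $W$ ends with all $n$ variables, there are at least $d_0$ seeds.

\emph{None of the first $d_0$ seeds is forced.} Let $x$ be one of them, and let $W$ be the closed set just before it. Let $\rho$ agree with $\sigma$ on $W$ and disagree with $\sigma$ on $x$. It assigns at most $s/10$ variables and satisfies the clauses inside $W$. By (ii) and Hall's theorem, any set of at most $s$ other clauses can be matched to distinct variables outside $W\cup\{x\}$. So Lemma~\ref{lem:long} applies to $\rho$. A clause forcing the literal on $x$ is falsified by $\rho$, so its derivation restricts to a refutation of $F|_\rho$. Hence that literal is not $e^{cn}$-forced for any fixed $c<c'$.

\emph{Few seeds give majority literals.} By (i), the earlier literals satisfy at most one clause containing the seed $x$. So if the literal on $x$ is a majority literal, either it is negative or $x\in B$. By Lemma~\ref{lem:close} and the bound on $|B|$, this accounts for at most $e^{-\Omega(r)}n$ seeds. Since $d_0=\Omega(r^{-7})n$, at least $d_0/2$ of the first $d_0$ seeds remain once $r\ge r_2(k,q_1)$.
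\end{proof}

\section{\walksat}

At each step \walksat\ \citep{SKC} picks a uniformly random violated clause. With probability $\nu$, the \emph{noise}, it flips a random variable of that clause. Otherwise it flips one greedily, minimizing either $\brk$ or $\brk-\mk$. The experiments of \citet{JMS} use $\nu=1/2$.

Our lower bound covers a wider class. A \emph{monotone walk} starts at a uniformly random assignment. At each step it first decides whether to restart from a fresh uniformly random assignment. If it does not, it picks a uniformly random violated clause and flips one of its variables. Its choices may depend on the formula and on the whole history, subject to one rule. If $x$ and $y$ are in the chosen clause, with $\brk(x)<\brk(y)$ and $\mk(x)>\mk(y)$, then $x$ is at least as likely to be flipped as $y$. This includes \walksat\ with any noise, with or without priority for flips that break nothing.

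Put
\[
a(q)=\max(\hat\alpha(q),1/2),\qquad\gamma(q)=\ln2-h(a(q)).
\]
Then $\gamma=0$ for $q\ge q^*$, and $\gamma$ increases strictly as $q$ decreases from $q^*$. For $k=3$ we have $\gamma(0.5)\approx0.0044$, $\gamma(0.3)\approx0.0225$ and $\gamma(0)\approx0.0566$.

\begin{theorem}\label{thm:walk}
Let $\varepsilon>0$ and $0<\nu\le1/2$. There is $r_3(k,\varepsilon,\nu)$ such that for all $q\in(0,1]$ and $r\ge r_3$, w.h.p.\ $F$ has the following properties.
\begin{enumerate}
\item[(a)] If $\gamma(q)>\varepsilon$, every monotone walk has probability $e^{-\Omega(n)}$ of reaching a solution with overlap at least $1/2$ within $e^{(\gamma(q)-\varepsilon)n}$ steps. If also $r>r_c(q)$, the same holds for reaching any solution.
\item[(b)] \walksat\ with noise $\nu$, restarted after every $n^2$ flips, finds a solution within $e^{(\gamma(q)+\varepsilon)n}$ steps with probability $1-o(1)$.
\end{enumerate}
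\end{theorem}

The quantity $e^{-\gamma n}$ is roughly the probability that a random assignment already lies beyond the ridge. So the theorem says that \walksat\ crosses the ridge no faster than blind guessing. As in \citet{Schoening} and \citet{AB}, we compare the overlap with a walk on a line. The following lemma controls its drift at all assignments at once. We call a flip \emph{upward} if it makes a false variable true.

\begin{lemma}\label{lem:drift}
Let $0<\eta\le1/(4k)$, and let $r$ be large in terms of $k$ and $\eta$. For every $q\in(0,1]$, w.h.p.\ the following hold at every assignment with overlap $\alpha\in[1/2,1-\eta]$.
\begin{enumerate}
\item[(i)] The assignment is not a solution.
\item[(ii)] If $\alpha\le\hat\alpha-\eta$, a flip of a monotone walk is upward with probability at most $1-\alpha+\eta$.
\item[(iii)] If $\alpha\ge\hat\alpha+\eta$, a greedy flip is upward with probability at least $1-\eta$.
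\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:close}. In the rest of this proof, implied constants depend only on $k$ and $\eta$.

Given sets of literals $L_1,\dots,L_k$, count the clauses whose $i$th literal is in $L_i$ for every $i$. By Hoeffding's inequality, this count is within $\sqrt{kmn}$ of its mean except with probability $2e^{-2kn}$. There are $4^{kn}$ choices of the sets, so w.h.p.\ this holds for all of them.

Fix an assignment $\sigma\in\{0,1\}^n$ and a set $U$ of variables on which it is constant. The sum of the break counts over $U$ is a sum of $k$ such counts, and so is the sum of the make counts. Apply this to the sets of true, or false, variables whose deviation has a given sign. We get, for every $\sigma$,
\begin{equation}\label{eq:disc}
\sum_x\Bigl(\bigl|\brk(x)-rb_{\sigma(x)}\bigr|+\bigl|\mk(x)-rb_{1-\sigma(x)}\bigr|\Bigr)=O(\sqrt r\,n).
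\end{equation}
The sum of all the make counts is $k$ times the number of violated clauses. By \eqref{eq:b} and \eqref{eq:disc}, there are $rnv+O(\sqrt r\,n)$ violated clauses, and $v\ge4^{-k}\eta$ by \eqref{eq:vlow}. Summing the make counts over false variables only, we see that the expected fraction of false variables in a random violated clause is
\begin{equation}\label{eq:frac}
\frac{\beta b_1}{\alpha b_0+\beta b_1}+O(r^{-1/2}).
\end{equation}

The pairs $(q,\alpha)\in[0,1]\times[1/2,1-\eta]$ with $|\alpha-\hat\alpha(q)|\ge\eta$ form a compact set on which $b_0\ne b_1$. So on this set $|b_0-b_1|\ge3\kappa$ for some $\kappa=\kappa(k,\eta)>0$. Call a variable \emph{typical} if both its deviations in \eqref{eq:disc} are below $\kappa r$. Only $O(n/\sqrt r)$ variables are not typical. Since $b_0,b_1\le k$, their make counts sum to $O(\sqrt r\,n)$ by \eqref{eq:disc}. So with probability $1-O(r^{-1/2})$, a random violated clause contains only typical variables.

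If $\alpha\le\hat\alpha-\eta$, then $b_0>b_1$. In a clause of typical variables, each true variable then has a smaller break count and a larger make count than each false one. The probability that a monotone walk flips upward in this clause is therefore at most the clause's fraction of false variables. Since $b_0>b_1$, the first term of \eqref{eq:frac} is at most $\beta$. This proves (ii).

If $\alpha\ge\hat\alpha+\eta$, the comparisons are reversed. Every clause has a positive literal, so every violated clause contains a false variable. In a clause of typical variables the greedy rule flips such a variable. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Take $\eta$ small in terms of $k$, $\varepsilon$ and $\nu$, and fix a formula satisfying Lemma~\ref{lem:drift}. Since $1/2\le a\le1-1/k$, the terms $O(\eta)$ below are uniform in $q$.

(a) As $\gamma>\varepsilon$, we may assume that $\hat\alpha-\eta>1/2$. Let $j_0=\lceil n/2\rceil$, $j_1=\lfloor(\hat\alpha-\eta)n\rfloor$ and $\pi_j=1-j/n+\eta$. Define
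\[
\Delta_i=\prod_{j=j_0+1}^{i}\frac{1-\pi_j}{\pi_j},\qquad
\psi(j)=\sum_{j_0\le i<\min(j,j_1)}\Delta_i .
\]
Let $X$ be the current number of true variables, and stop the walk when $X\ge j_1$. By Lemma~\ref{lem:drift}(i), every solution with overlap at least $1/2$ has $X\ge j_1$.

If $X=j$ with $j_0<j<j_1$, then by Lemma~\ref{lem:drift}(ii) a flip changes $\psi(X)$ in expectation by at most
\[
\pi_j\Delta_j-(1-\pi_j)\Delta_{j-1}=0 .
\]
If $X\le j_0$, a flip raises $\psi(X)$ by at most $1$. To handle restarts, note that for $j_0\le i<\min(j,j_1)$,
\[
\Delta_i\le\prod_{l=j_0+1}^i\frac l{n-l}=\binom{n-1}{j_0}\Big/\binom{n-1}i\le2^n\Big/\binom nj .
\]
So $\psi(j)\le n2^n/\binom nj$, and a uniformly random assignment has $\mathbf E\,\psi(X)\le n^2$.

After $T$ steps, therefore, $\mathbf E\,\psi(X)\le(T+1)n^2$. The probability that $X$ has reached $j_1$ is at most $(T+1)n^2/\psi(j_1)$. Finally,
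\[
\frac1n\ln\psi(j_1)\ge\frac1n\ln\Delta_{j_1-1}
=\int_{1/2}^{\hat\alpha-\eta}\ln\frac{\alpha-\eta}{1-\alpha+\eta}\,d\alpha+o(1)
=\gamma+O(\eta)+o(1).
\]
This exceeds $\gamma-\varepsilon/2$ for small $\eta$, which proves (a).

(b) A run starts with $\lceil(a+2\eta)n\rceil$ true variables with probability $e^{-(\gamma+O(\eta))n}$. While the overlap is in $[a+\eta,1-\eta]$, Lemma~\ref{lem:drift}(iii) shows that each flip is upward with probability at least
\[
\frac\nu k+(1-\nu)(1-\eta)\ge\frac12+\frac1{4k}.
\]
So from such a start, with probability $1-o(1)$, the overlap exceeds $1-\eta$ within $O(n)$ flips.

Every flip is upward with probability at least $\nu/k$. Hence, with probability at least $(\nu/k)^{\eta n}$, the run then reaches $A$ or another solution within $\eta n$ more flips. For small $\eta$ each run thus succeeds with probability at least $e^{-(\gamma+\varepsilon/2)n}$. The runs are independent, and (b) follows.
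\end{proof}

\section{The threshold density}

Our lower bounds on running time require the alternate solutions to be gone. We now find the order of the density at which this happens.

\begin{theorem}\label{thm:rc}
For $0<q\le q^*$,
\[
q^{2-k}/e\le r_c(q)\le4^kq^{2-k}.
\]
For $k=3$, moreover,
\[
r_c(q)\ge\frac{3+3q+q^2}{(3+2\sqrt3)\,q},\qquad
\limsup_{q\to0}\,q\,r_c(q)\le\frac{3\ln6}{2+\sqrt5}<1.27 .
\]
At densities below either lower bound, an alternate solution exists w.h.p.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} We build a solution by processing one variable at a time, as in the analysis of bootstrap percolation by \citet{JLTV}. The \emph{head} of a clause is the variable of its first positive literal. A clause \emph{fires} once all its negated variables have been processed, so all-positive clauses fire at the start. At each step we process an unprocessed head of a fired clause if there is one. Otherwise we call the step \emph{idle} and process any unprocessed variable.

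Just before the first idle step, make the processed variables true and the others false. A fired clause is satisfied by its head, and any other clause by one of its negative literals. So it suffices to show that an idle step occurs among the first $n/2$.

Reveal the signs of all clauses at the start. Reveal the negative occurrences of a variable when it is processed, and the head of a clause when it fires. Suppose that after $i$ steps a clause has $u$ unrevealed negated variables. Whichever variable we process next, it is one of them with probability $u/(n-i)$, independently for different clauses. So the firing times have the same law as under a fixed order. The number of clauses fired after $\lfloor\alpha n\rfloor$ steps is thus binomial, with mean $rn\sum_tp_t\alpha^{k-t}+O(1)$.

Each step that is not idle uses the head of a different fired clause. So w.h.p.\ an idle step occurs among the first $\alpha n$ if $r\sum_tp_t\alpha^{k-t}<\alpha$. Writing $\alpha=qy$, this condition is
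\[
r<\frac Z{q^{k-1}}\cdot\frac y{(1+y)^k-y^k}.
\]
For $y=1/(k-1)$, the right side is at least $Z/(ekq^{k-1})\ge q^{2-k}/e$. For $k=3$ and $y=1/\sqrt3$, it is the second bound in the theorem. In both cases $\alpha<1/2$.

\emph{Upper bounds.} In an alternate solution with the fewest true variables, every true variable has a positive break count. Fix an assignment and condition on its being a solution. The clauses remain independent, and each contributes to at most one break count. When balls are thrown independently into bins, the probability that several given bins are all occupied is at most the product of the individual probabilities \citep{DR}. So the expected number of such solutions with overlap $\alpha$ is $O(g(\alpha)^n)$, where
\begin{equation}\label{eq:g}
g(\alpha)=f(\alpha)\left(1-e^{-rb_1/(1-v)}\right)^{\alpha}.
\end{equation}
This function is continuous and $g(0)<1$. It is therefore enough to show that $\ln g<0$ on $(0,1/2]$.

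With $w=rb_1/(\alpha(1-v))$ we have $\ln g\le\alpha\ln(ew)-rv$. Apply $\ln(ew)\le\ln w_0+w/w_0$ with $w_0=2k/(\beta(1-v))$ to get
\begin{equation}\label{eq:gbound}
\frac{\ln g}\alpha\le\ln\frac{2k}{\beta(1-v)}-\frac r\alpha\sum_t\Bigl(1-\frac t{2k}\Bigr)p_t\beta^t\alpha^{k-t}.
\end{equation}
Since $\hat\alpha\ge1/2$, we have $v\le v(1/2)=2^{-k}$. So the logarithm on the right is at most $\ln(32k/7)<k$. The term $t=k-1$ alone makes the subtracted quantity at least $rkq^{k-2}4^{-k}$. Hence $r_c(q)\le4^kq^{2-k}$.

For $k=3$ and $r=K/q$, the subtracted quantity is
\[
\frac Kq\cdot\frac{\beta(5\alpha^2+4q\alpha\beta+q^2\beta^2)}{2\alpha(3+3q+q^2)} .
\]
Let $q\to0$. For $\alpha\ge\sqrt q$, this tends to infinity uniformly. For $\alpha\le\sqrt q$, the inequality $5\alpha^2+q^2\beta^2\ge2\sqrt5\,q\alpha\beta$ shows that it is at least $K(2+\sqrt5)/3-o(1)$. In the latter range $v\le\alpha+p_3=o(1)$, so the logarithm in \eqref{eq:gbound} is $\ln6+o(1)$. Thus $\ln g<0$ for small $q$ whenever $K>3\ln6/(2+\sqrt5)$.
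\end{proof}

The bound of \citet{JMS} is the density at which $\max_{\alpha\le1/2}f(\alpha)=1$. Since $g<f$ for $\alpha>0$ and $g(0)<1$, using \eqref{eq:g} lowers that bound for every $q\le q^*$. For small $q$ it also changes its order. Indeed, at overlap $\alpha=q$ we have $\ln f\ge q\ln(1/q)-O(rq^{k-1})$, so their bound is $\Omega(q^{2-k}\ln(1/q))$.

\begin{corollary}\label{cor}
For each $k\ge3$ there is $q_0>0$ such that, for all $q\le q_0$ and all constant $r>r_c(q)$, w.h.p.\ the algorithm $S$, every majority solver and every monotone walk take exponential time on $F$. For $S$ and $k=3$ we can take $q_0=0.09$.
\end{corollary}

\begin{proof}
Let $q_1=q^*/2$ and $\varepsilon=\gamma(q_1)/2$. Choose $q_0\le q_1$ so that $q_0^{2-k}/e$ exceeds $r_1(k)$, $r_2(k,q_1)$ and $r_3(k,\varepsilon,1/2)$. By Theorem~\ref{thm:rc}, Theorems~\ref{thm:S}, \ref{thm:maj} and~\ref{thm:walk} then apply at every $r>r_c(q)$. For $k=3$ and $q\le0.09$, Theorem~\ref{thm:rc} gives $r_c(q)>5.6$, so Theorem~\ref{thm:S} applies.
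\end{proof}

Theorem~\ref{thm:S} also covers balanced 3-SAT formulas at $r=5.5$, the density of the scaling experiments in \citet{JMS}. To check that $r_c(q^*)<5.5$, put $d=\beta-\alpha\in[0,1]$. At $q=q^*$, identity \eqref{eq:ident} reads $v=(1-d^2)/8+p_3d^2(1+d)/2$, with $p_3=0.0729\ldots$. Use $h\le\ln2-d^2/2$, and bound $\ln(1-v)$ by its tangent at $v=1/8$. At $r=5.4$ this gives $\ln f\le-0.027+0.047d^2-0.22d^3<0$.

\section{Conclusions}

We have shown that deceptive formulas are exponentially hard for random splitting, for majority solvers and for \walksat. This holds at all large constant densities, and at every constant density above $r_c(q)$ when $q$ is small. At large density the difficulty for \walksat\ is set by the position of the ridge, $\hat\alpha(q)$. This explains the observation that more deceptive formulas are harder. It also shows a limit of balancing alone, since at $q=q^*$ the exponent tends to zero as the density grows.

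Three questions remain open.
\begin{enumerate}
\item Does $S$ take exponential time on 3-SAT for $0.09<q\le q^*$ and $r_c(q)<r<5.5$?
\item Do the bounds for majority solvers and \walksat\ hold down to $r_c(q)$ for every $q<q^*$? Our constants $r_2$ and $r_3$ are far above the densities used in experiments.
\item Is the threshold at $r_c(q)$ sharp, and does $q^{k-2}r_c(q)$ converge as $q\to0$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Achlioptas, Beame, and Molloy(2001)]{ABM}
Achlioptas, D.; Beame, P.; and Molloy, M. 2001. A sharp threshold in proof complexity. \emph{STOC}, 337--346.

\bibitem[Achlioptas, Jia, and Moore(2004)]{AJM}
Achlioptas, D.; Jia, H.; and Moore, C. 2004. Hiding satisfying assignments: two are better than one. \emph{AAAI}, 131--136.

\bibitem[Achlioptas and Peres(2003)]{AP}
Achlioptas, D., and Peres, Y. 2003. The threshold for random $k$-SAT is $2^k\ln2-O(k)$. \emph{STOC}, 223--231.

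\bibitem[Achlioptas and Ricci-Tersenghi(2006)]{AR}
Achlioptas, D., and Ricci-Tersenghi, F. 2006. On the solution-space geometry of random constraint satisfaction problems. \emph{STOC}.

\bibitem[Alekhnovich and Ben-Sasson(2004)]{AB}
Alekhnovich, M., and Ben-Sasson, E. 2004. Linear upper bounds for random walk on small density random 3CNFs. ECCC TR04-016.

\bibitem[Alekhnovich, Hirsch, and Itsykson(2005)]{AHI}
Alekhnovich, M.; Hirsch, E.; and Itsykson, D. 2005. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. \emph{J. Automated Reasoning} 35.

\bibitem[Barthel et al.(2002)]{Barthel}
Barthel, W.; Hartmann, A.; Leone, M.; Ricci-Tersenghi, F.; Weigt, M.; and Zecchina, R. 2002. Hiding solutions in random satisfiability problems: a statistical mechanics approach. \emph{Phys. Rev. Lett.} 88:188701.

\bibitem[Ben-Sasson and Wigderson(2001)]{BW}
Ben-Sasson, E., and Wigderson, A. 2001. Short proofs are narrow---resolution made simple. \emph{J. ACM} 48(2).

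\bibitem[Bulatov and Skvortsov(2008)]{BS}
Bulatov, A., and Skvortsov, E. 2008. Phase transition for Local Search on planted SAT. arXiv:0811.2546.

\bibitem[Chv\'atal and Szemer\'edi(1988)]{CS}
Chv\'atal, V., and Szemer\'edi, E. 1988. Many hard examples for resolution. \emph{J. ACM} 35(4).

\bibitem[Coja-Oghlan, Haqshenas, and Hetterich(2016)]{CHH}
Coja-Oghlan, A.; Haqshenas, A.; and Hetterich, S. 2016. Walksat stalls well below the satisfiability threshold. arXiv:1608.00346.

\bibitem[Dubhashi and Ranjan(1998)]{DR}
Dubhashi, D., and Ranjan, D. 1998. Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms} 13(2).

\bibitem[Dubois and Boufkhad(1997)]{DB}
Dubois, O., and Boufkhad, Y. 1997. A general upper bound for the satisfiability threshold of random $r$-SAT formulae. \emph{J. Algorithms} 24(2).

\bibitem[Feldman, Perkins, and Vempala(2015)]{FPV}
Feldman, V.; Perkins, W.; and Vempala, S. 2015. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}.

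\bibitem[Flaxman(2003)]{Flaxman}
Flaxman, A. 2003. A spectral technique for random satisfiable 3CNF formulas. \emph{SODA}.

\bibitem[Janson et al.(2012)]{JLTV}
Janson, S.; {\L}uczak, T.; Turova, T.; and Vallier, T. 2012. Bootstrap percolation on the random graph $G_{n,p}$. \emph{Ann. Appl. Probab.} 22(5).

\bibitem[Jia, Moore, and Strain(2005)]{JMS}
Jia, H.; Moore, C.; and Strain, D. 2005. Generating hard satisfiable formulas by hiding solutions deceptively. arXiv:cs/0503044. Journal version: \emph{JAIR} 28:107--118, 2007.

\bibitem[Kirousis et al.(1998)]{KKKS}
Kirousis, L.; Kranakis, E.; Krizanc, D.; and Stamatiou, Y. 1998. Approximating the unsatisfiability threshold of random formulas. \emph{Random Structures \& Algorithms} 12(3).

\bibitem[Krzakala, M\'ezard, and Zdeborov\'a(2012)]{KMZ}
Krzakala, F.; M\'ezard, M.; and Zdeborov\'a, L. 2012. Reweighted belief propagation and quiet planting for random K-SAT. arXiv:1203.5521.

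\bibitem[Sch\"oning(1999)]{Schoening}
Sch\"oning, U. 1999. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. \emph{FOCS}.

\bibitem[Schwardt and Budich(2026)]{SB}
Schwardt, J., and Budich, J. C. 2026. Targeting clause type distributions: a picklock for random satisfiability problems. arXiv:2605.20328.

\bibitem[Selman, Kautz, and Cohen(1996)]{SKC}
Selman, B.; Kautz, H.; and Cohen, B. 1996. Local search strategies for satisfiability testing. \emph{Second DIMACS Challenge on Cliques, Coloring, and Satisfiability}.

\end{thebibliography}

\end{document}
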